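\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\def\TV{\mathrm{TV}}
\def\der{\,\mathrm d}

\title{Second-order accuracy of switching Hamiltonian Monte Carlo\\ over exponentially long times\\ under a higher-order spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for unadjusted Hamiltonian samplers typically grow with the simulated time or with the mixing time. For a well-separated mixture, the times of interest are exponentially large in the barrier height. We show that the symmetric splitting schemes for switching Hamiltonian Monte Carlo do not accumulate error on these time scales. At every time up to $T$, the law of the scheme is within $\mathcal O(h^2)$ of the law of the exact dynamics in total variation. The constant is polynomial in $\log T$, the dimension, the number of modes, the inverse of a higher-order spectral gap, and smoothness and tail parameters. We assume smooth potentials with Hessians bounded by $L$, smooth bounded switching rates in detailed balance, a smooth initial density, and a refreshment rate of at least $5\sqrt L$. Convexity and ergodicity are not required. The proof rests on an $L^1$ estimate for discrete Poisson equations. It also shows that derivatives of the solution of the Kolmogorov equation decay like $1/t$ in $L^1$ on the same time scales, although the dynamics contains no diffusion.
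\end{abstract}

{\small\noindent\textbf{\textit{AMS subject classifications.}} 65C30, 65C05, 60J25, 60H35}

\section{Introduction}

Switching Hamiltonian Monte Carlo was introduced by Sharma \cite{Sh} to sample from finite mixtures. It combines randomized Hamiltonian Monte Carlo \cite{BS} with the regime-switching mechanism of Tretyakov \cite{Tr}. Using the discrete Poisson equation of a splitting scheme, Sharma bounded the bias of its invariant measure by $Ch^2$. The constant $C$ contains the relaxation time of the numerical chain.

This dependence matters most for the very targets that the method is designed for. If two unit Gaussians lie at distance $\Delta$, passing between them takes a time exponential in $\Delta^2$. A bound proportional to that time is informative only for exponentially small $h$. Finite-time bounds that add up local errors have the same defect. The question is whether a scheme with a moderate step moves the right amount of mass between the modes, and does so at the right speed.

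We answer this question for smooth targets with $m$ modes, meaning that a Poincar\'e inequality holds once $m$ functions have been projected out. The switching rates are smooth, bounded and in detailed balance. Our contributions are the following.
\begin{itemize}
\item[(i)] Suppose that the refreshment rate is at least $5\sqrt L$, where $L$ bounds the Hessians, and that the initial density is smooth. Then all six symmetric schemes of \cite{Sh} satisfy
\[
\sup_{nh\le T}\|\nu\cP_h^n-\nu P_{nh}\|_{\TV}\le \mathrm{poly}(d,m,\log T)\,h^2 ,
\]
where $\cP_h$ is the scheme and $P_t$ is the exact semigroup. Theorem~\ref{main} displays the remaining parameters, none of which measures communication between the modes. The initial law may be far from equilibrium, for example inside a well of exponentially small weight.
\item[(ii)] Under the same conditions, the first three derivatives of $P_tf$ decay like $1/t$ in $L^1$, with a constant of the same form (Theorem~\ref{deriv}). The lack of derivative estimates for this first-order integro-differential equation was pointed out in \cite{Sh}.
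\end{itemize}
An intermediate result holds for every positive refreshment rate: a scheme started in equilibrium keeps even exponentially small probabilities correct in the relative sense (Theorem~\ref{equil}). For strongly convex components, these theorems give non-asymptotic bounds of the kind asked for in \cite[Section~7]{Sh} for randomized and switching Hamiltonian Monte Carlo. With one regime, they apply to multi-well potentials at low temperature. Related work is discussed after the statements in Section~\ref{results}.

We write $\nabla$ for the gradient in the continuous variables, and $|\cdot|$ for Euclidean and operator norms. The norm $\|\cdot\|_p$ is that of $L^p(\mu)$ for functions and of $L^p(\mathbb P)$ for random variables. The total variation norm is $\|\sigma\|_{\TV}=\sup_{|\varphi|\le1}|\sigma(\varphi)|$.

\section{Switching Hamiltonian Monte Carlo}

Let $\cM$ be a finite set of regimes and write $z=(x,v,i)\in\R^{2d}\times\cM$. We absorb the mixture weights and the normalizing constant into the potentials, so that $\pi(\mathrm dx,i)=e^{-U_i(x)}\mathrm dx$ is a probability measure. This does not change the algorithm. Put
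\[
H(z)=U_i(x)+|v|^2/2,\qquad \mu(\mathrm dz)=(2\pi)^{-d/2}e^{-H(z)}\der x\der v .
\]
Fix $\lambda>0$ and $\phi\in(0,\pi/2]$. A \emph{refreshment} replaces $v$ by $v\cos\phi+\xi\sin\phi$, with $\xi$ standard Gaussian. Denote its kernel by $\mathcal R$. The semigroup $P_t$ has generator $\mathcal A=\mathrm E+\mathrm B+\mathrm S$, where
\[
\mathrm Ef=v\cdot\nabla_xf+\lambda(\mathcal Rf-f),\quad
\mathrm Bf=-\nabla U_i\cdot\nabla_vf,\quad
\mathrm Sf=\sum_{k\ne i}q_{ik}(x)\big(f(x,v,k)-f(x,v,i)\big).
\]

\begin{assumption}\label{A1}
There are $M\ge1$ and $\bar q>0$ such that $U_i\in C^5$, $|\nabla^2U_i|\le1$, and $|\nabla^jU_i|\le M$ for $j=3,4,5$. The rates $q_{ik}\ge0$ are $C^3$ and satisfy
\[
\sum_{k\neq i}q_{ik}\le\bar q,\qquad e^{-U_i}q_{ik}=e^{-U_k}q_{ki},\qquad
|\nabla^jq_{ik}|\le M(1+U_i+U_k)^3q_{ik}\quad(j=1,2,3).
\]
\end{assumption}

A Hessian bound $L$ is reduced to $1$ by rescaling position and time, which replaces $\lambda$ by $\lambda/\sqrt L$. The rates $q_{ik}=\bar q\,e^{-U_k}/\sum_le^{-U_l}$ are admissible after enlarging $M$ by a factor polylogarithmic in $|\cM|$. Rates may also be arbitrarily small, or identically zero.

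Integrating $e^{-U_i(x+y)}\ge e^{-U_i(x)-\nabla U_i(x)\cdot y-|y|^2/2}$ over $y$ gives $|\nabla U_i|^2\le2U_i$. Hence
\begin{equation}\label{speed}
|v|^2+|\nabla U_i|^2\le 2H,\qquad |v\cdot\nabla U_i|\le H .
\end{equation}

\begin{assumption}[$m$ modes]\label{A2}
There are $\alpha\in(0,1]$ and $e_1,\dots,e_m\in L^2(\pi)$ such that $\alpha\,\pi(g^2)\le\pi(|\nabla g|^2)$ for all bounded Lipschitz $g$ orthogonal to $e_1,\dots,e_m$.
\end{assumption}

This is a higher-order spectral gap, as in \cite{KLV}, and it does not involve the switching rates. It holds whenever $\pi$ is a mixture of $m$ measures $\pi_j$, each carried by one regime and each with Poincar\'e constant at most $1/\alpha$: take $e_j=\mathrm d\pi_j/\mathrm d\pi$. Testing with functions of the regime alone shows that $|\cM|\le m$.

\begin{assumption}\label{A3}
The number $\Lambda\ge d+\log m$ satisfies $\mu(e^{H/2})\le e^{\Lambda}$.
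\end{assumption}

One may always increase $\Lambda$. The time horizon in our results is $e^\Lambda$.

\section{Numerical integrators}

Let $\mathrm F_1,\mathrm F_2,\mathrm F_3$ be the operators $\mathrm E,\mathrm B,\mathrm S$ in any order. We study
\begin{equation}\label{scheme}
\cP_h=e^{h\mathrm F_1/2}e^{h\mathrm F_2/2}e^{h\mathrm F_3}e^{h\mathrm F_2/2}e^{h\mathrm F_1/2},\qquad 0<h\le1 .
\end{equation}
These are the six $[\mathrm E,\mathrm B,\mathrm S]$ schemes of \cite{Sh}, among them $[\mathrm{SEBES}]$. The $\mathrm E$ step is a free flight with refreshments at Poisson times. The $\mathrm B$ step is a kick. The $\mathrm S$ step runs the switching chain with $x$ frozen.

For both the scheme and the exact dynamics we realize switching by uniformization. \emph{Attempts} arrive at rate $2\bar q$. At an attempt, the regime moves from $i$ to $k\ne i$ with probability $p_{ik}(x)=q_{ik}(x)/(2\bar q)$, and stays at $i$ with probability $p_{ii}(x)\ge1/2$. Refreshments and attempts together are called \emph{marks}. Their times do not depend on the state.

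Let $\bar z=(x,-v,i)$ and $Jf(z)=f(\bar z)$. The kernels of both kinds of mark are self-adjoint in $L^2(\mu)$ and commute with $J$. Flights, kicks and Hamiltonian flows preserve volume and are reversed by $J$. In particular,
\begin{equation}\label{skew}
\mu P_t=\mu,\qquad P_t^*=JP_tJ,
\end{equation}
where adjoints are taken with respect to $\mu$.

\section{Main Results}\label{results}

Throughout, $\Theta=Mm\Lambda/\alpha$. The letter $c$ denotes absolute constants, and $C$ denotes constants that depend only on $\lambda,\phi,\bar q$. For $f\in C^3$ put
\[
[f]=\sum_{j=0}^3\|\nabla^jf\|_1,\qquad
\cS(f)=\int\sum_{k\ne i}q_{ik}(x)\,|f(x,v,k)-f(x,v,i)|\der\mu .
\]
We call $f$ \emph{$\Lambda$-regular} if $\max_{0\le j\le3}\|\nabla^jf\|_\infty\le e^\Lambda[f]<\infty$.

\begin{theorem}[Accuracy over exponentially long times]\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold and let $\lambda\ge5$. Let $\nu=f\mu$ be a probability measure with $\Lambda$-regular density. Then every scheme \eqref{scheme} satisfies
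\[
\sup_{nh\le e^\Lambda}\|\nu\cP_h^n-\nu P_{nh}\|_{\TV}\le C\,\Theta^{c}\,[f]\,h^2 .
\]
\end{theorem}

No warm start is needed. Take any $z_0$ and any $\Lambda_0\ge\max(d,H(z_0))$. Let $\chi$ be a product of fixed smooth bumps, scaled to the cube of side $1/\Lambda_0$ about $z_0$. By \eqref{speed}, $H$ varies by $\mathcal O(1)$ on this cube. Therefore $f=\chi/\mu(\chi)$ has $[f]\le C\Lambda_0^c$, and it is $\Lambda$-regular for $\Lambda\ge C\Lambda_0^2$. Thus the theorem applies to any starting point blurred on a polynomially small scale, with a constant polynomial in its energy.

We deduce Theorem~\ref{main} from the next two results.

\begin{theorem}[Decay of derivatives]\label{deriv}
Let Assumptions~\ref{A1}--\ref{A3} hold, let $\lambda\ge5$, and let $f$ be $\Lambda$-regular. Then
\[
\sum_{j=1}^3\|\nabla^jP_tf\|_1+\cS(P_tf)\le \frac{C\,\Theta^c\,[f]}{1+t},\qquad 0\le t\le e^\Lambda .
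\]
\end{theorem}

\begin{theorem}[Relative error from equilibrium]\label{equil}
Let Assumptions~\ref{A1}--\ref{A3} hold and let $\lambda>0$. There are $C$ and $c$ such that, if $\varepsilon:=C\Theta^ch^2\le1$, then
\[
|\mu\cP_h^n(\varphi)-\mu(\varphi)|\le\varepsilon\,\big(\mu(\varphi)+e^{-\Lambda}\big)
\]
for all measurable $\varphi$ with values in $[0,1]$ and all $n$ with $nh\le e^\Lambda$.
\end{theorem}

\begin{corollary}\label{inv}
Let Assumptions~\ref{A1}--\ref{A3} hold. Suppose that the scheme has an invariant measure $\mu_h$ with $\|\mu\cP_h^n-\mu_h\|_{\TV}\le K_0e^{-\gamma nh}$ for all $n$, where $K_0\ge1$. If $e^\Lambda\ge1+\gamma^{-1}\log(K_0/h^2)$, then $\|\mu_h-\mu\|_{\TV}\le C\Theta^ch^2$.
\end{corollary}

This follows from Theorem~\ref{equil} at the first $n$ with $K_0e^{-\gamma nh}\le h^2$; the claim is trivial if $\varepsilon>1$. Such constants $K_0,\gamma$ are provided for $[\mathrm{SEBES}]$ by \cite[Theorem~4.1]{Sh}, under the hypotheses stated there. The bias bound of \cite{Sh} is proportional to $1/\gamma$, whereas Corollary~\ref{inv} is polynomial in $\log(1/\gamma)$.

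Long-time error analysis usually relies on convergence to equilibrium. It enters through Kolmogorov or Poisson equations \cite{TT,MST,LMS}, including for piecewise deterministic processes \cite{BBD,BDM}, or through a contraction rate \cite{RS}. For generalized Hamiltonian Monte Carlo, Camrud, Durmus, Monmarch\'e and Stoltz \cite{CDMS} obtain a total variation bias of order $h^2\sqrt{C_{\mathrm{LS}}}$, where $C_{\mathrm{LS}}$ is the global log-Sobolev constant. Their power of $d$ is explicit and small, while we do not track $c$. However, $C_{\mathrm{LS}}$ is exponential in the barrier height. Koehler, Lee and Vuong \cite{KLV} use a higher-order spectral gap to study chains initialized from data, which need not cross any barrier. Their perturbation bounds grow with the elapsed time.

The closest precedent for Theorem~\ref{equil} known to us concerns finite chains. O'Cinneide \cite{OC} showed that small relative errors in the transition probabilities change the stationary probabilities by a relative amount controlled by the number of states; see also \cite{TVW}. Our counterpart is Lemma~\ref{poisson}. It bounds the \emph{increments} of a solution of a discrete Poisson equation in $L^1$, even when the solution itself is exponentially large. Its proof combines Kato's inequality with the step-function approximation behind the improved Cheeger inequality \cite{KLLOT}. The idea of working with the scheme's own Poisson equation, and of placing derivatives on the density, is taken from \cite{Sh}.

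Two more steps are needed for the dynamics. First, the symmetry \eqref{skew} makes $P_2$ analytic in discrete time, although the process is not reversible. This gives the factor $1/t$. Second, we compare the numerical density with the exact density \emph{multiplied by the density of $\mu\cP_h^n$}. This correction removes the part of the local error that does not decay in time.

\section{Proofs}

We write $a\lesssim b$ for $a\le C\Theta^cb$. We may assume $h\le(C\Theta^c)^{-1}$ for any fixed $C,c$. Indeed, after enlarging the constants, this is a hypothesis of Theorem~\ref{equil}, and Theorem~\ref{main} is trivial without it.

Put $\varkappa=100\Lambda$ and $\delta=e^{-\varkappa}$. For $a=0,\dots,4$, let $\|\cdot\|_{[a]}$ be the $L^p$ norm with $1/p=1-a/\varkappa$. These norms increase with $a$, and H\"older's inequality gives
\begin{equation}\label{holder}
\|XY\|_{[a]}\le\|X\|_\varkappa\|Y\|_{[a+1]}\quad(a\le3),\qquad
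\|Y\|_{[a]}\le e^a\big(\|Y\|_1+\delta\|Y\|_\infty\big).
\end{equation}
A \emph{test function} is a bounded $C^3$ function whose derivatives grow at most polynomially. For a test function $G$, a bounded function $F$ and a Markov kernel $K$, define
\[
\cN(G)=\sum_{j=1}^3\|\nabla^jG\|_{[1]}+\cS(G)+\delta\|G\|_\infty,\qquad
\Gamma_KF(z)=\int K(z,\mathrm dz')\,|F(z')-F(z)| .
\]
Note that $\cN(JG)=\cN(G)$. Let $K_h=\cP_h^{\lceil2/h\rceil}$.

Detailed balance gives $q_{ik}\le\bar q\,e^{-(U_k-U_i)_+}$. With Assumption~\ref{A1} and $p_{ii}\ge1/2$, this yields
\begin{equation}\label{rates}
|\nabla^jp_{ik}|\lesssim(1+U_i+U_k)^3p_{ik}\qquad(j=1,2,3)
\end{equation}
for all $i,k$, including $k=i$.

\subsection{Paths from equilibrium and local errors}

Fix the times and types of the marks, let $N$ be their number, and start from $Z_0\sim\mu$. We consider three kinds of path, and denote the duration by $\tau$:
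\begin{itemize}
\item the exact dynamics, with $\tau\le2$;
\item one step of the scheme, with step size $\tau\le h$;
\item $\lceil2/h\rceil$ steps of the scheme, with $N=1$.
\end{itemize}
A kick is traversed as a straight segment. By a \emph{point} $Z$ of the path we mean its value at a deterministic place in this parametrization. Let $W(Z)$ be the change of $H$ up to $Z$, leaving out the jumps at marks. Thus $W=0$ for the exact dynamics.

Let $W^*$ and $H^*$ be the maxima of $|W|$ and $H$ along the path. Put $\Xi=1+N+H^*+\sum_l|\xi_l|^2$, where the $\xi_l$ are the refreshment variables. We call a random variable $X\ge0$ a \emph{weight} if $\|Xe^{W^*}\|_\varkappa\lesssim3^N$.

\begin{lemma}\label{paths}
We have $\|e^{W^*}\|_{2\varkappa}\le2^{N+1}$, and $\Xi^ce^{cW^*}$ is a weight for each fixed $c$. For every weight $X$, point $Z$, measurable $F$ and test function $G$,
\begin{align}
\E\big[X|F(Z)|\big]&\lesssim3^N\|F\|_{[1]},\label{point}\\
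\E\big[X|G(Z_{\rm end})-G(Z_0)|\big]&\lesssim3^N(\tau+N)\,\cN(G).\label{incr}
\end{align}
Moreover, for bounded $F$ and $K\in\{P_2,K_h\}$,
\begin{equation}\label{switch}
\cS(G)\lesssim\|\Gamma_KF\|_1+\delta\|F\|_\infty+\|F-G\|_{[1]}+\|\nabla G\|_{[1]} .
\end{equation}
\end{lemma}

\begin{proof}
At a refreshment, $H$ increases by at most $\Delta_l=|\xi_l|^2/2$. At an attempt leading from $i$ to $k$, it increases by at most $\Delta_l=(U_k-U_i)_+$. Given the past, $\E e^{\Delta_l/2}$ is at most $2^{d/2}$ in the first case and $1+m/2$ in the second. Hence $\Sigma=H(Z_0)+\sum_l\Delta_l$ satisfies
\begin{equation}\label{expmom}
\E e^{\Sigma/2}\le e^{(N+1)\Lambda}.
\end{equation}
The rate of change of $H$ is $v\cdot\nabla U_i$ on flights and $-v\cdot\nabla U_i$ on kicks. The total length of the parametrization is at most $6$, so \eqref{speed} gives $H^*\le e^6\Sigma$.

Within any step, $W$ changes by at most $2hH^*$. Over a complete step without marks it changes by at most $Ch^2H^*$, because flights and kicks have equal total length and $v\cdot\nabla U_i$ varies by at most $ChH^*$. So $W^*\le Ch\Sigma$ for all three kinds of path. By \eqref{expmom} and Jensen's inequality, $\|e^{cW^*}\|_{2\varkappa}\le e^{Ch(N+1)\Lambda}\le2^{N+1}$. Also $\|\Xi\|_q\le C((N+1)\Lambda+q)$ for $q\ge1$. This proves the first assertions.

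Marks preserve $\mu$ and the other pieces preserve volume. Induction over the pieces therefore gives Jarzynski's identity \cite{Ja},
\begin{equation}\label{jar}
\E\big[e^{-W(Z)}F(Z)\big]=\mu(F).
\end{equation}
H\"older's inequality now gives \eqref{point}.

For \eqref{incr}, split the increment into continuous pieces and jumps. The speed is at most $\sqrt{2H^*}$. To absorb this factor, use \eqref{holder} in the form
$\|XY\|_{\varkappa}\le\|X\|_{2\varkappa}\|Y\|_{2\varkappa}$ and adopt from now on the following convention: a weight is required to satisfy $\|\Xi^cXe^{W^*}\|_\varkappa\lesssim3^N$ for each fixed $c$. By the moment bounds above, this holds for $X=\Xi^ce^{cW^*}$ and for every $X$ with $\|X\|_{2\varkappa}\lesssim1$. These are the only weights we use, and \eqref{incr} is asserted for weights in this sense. By \eqref{point}, the continuous pieces contribute $\lesssim3^N\tau\|\nabla G\|_{[1]}$.

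Next consider a jump from $Z_-$ to $Z_+$. Under $e^{-W(Z_-)}\mathbb P$, the point $Z_-$ has law $\mu$. So it suffices to bound $\|G(Z_+)-G(Z_-)\|_{[1]}$ for $Z_-\sim\mu$. For an attempt this is $\lesssim\cS(G)+\delta\|G\|_\infty$, by \eqref{holder}. For a refreshment, integrate along $\theta\mapsto v\cos\theta+\xi\sin\theta$, as in the Maurey--Pisier argument. The derivative of this curve is a standard Gaussian independent of its value, so the norm is at most $\phi\|\nabla G\|_{[1]}$. This proves \eqref{incr}.

Finally, with probability at least $1/C$, the path defining $K$ has one attempt and no refreshment. For such a path, \eqref{jar} gives $\cS(G)=2\bar q\,\E[e^{-W(Z_-)}|G(Z_+)-G(Z_-)|]$. The jump of $G$ is at most
\[
|F(Z_{\rm end})-F(Z_0)|+|F-G|(Z_0)+|F-G|(Z_{\rm end})
\]
plus the variation of $G$ along the continuous pieces. Apply \eqref{holder} to the first term and \eqref{point} to the rest. Averaging over the time of the attempt gives \eqref{switch}.
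\end{proof}

\begin{lemma}\label{local}
Let $a_h=\cP_h^*1$. Then $\|a_h-1\|_{2\varkappa}\lesssim h^3$, and every test function $G$ satisfies
\[
\|\cP_hG-P_hG\|_1+\|\cP_h^*G-a_hP_h^*G\|_1\lesssim h^3\cN(G).
\]
\end{lemma}

\begin{proof}
For one step of size $t$, put $\widetilde\cP_tG(z)=\E_z[e^{-W(Z_{\rm end})}G(Z_{\rm end})]$. The adjoint of a flight or kick $\Phi$ is $G\mapsto e^{H-H\circ\Phi^{-1}}G\circ\Phi^{-1}$. The reversed sequence of pieces of a step has the same law as the original sequence. Hence $\cP_t^*=J\widetilde\cP_tJ$.

The operator $\widetilde\cP_t$ is the symmetric product \eqref{scheme} formed from $\mathrm E-v\cdot\nabla U_i$, $\mathrm B+v\cdot\nabla U_i$ and $\mathrm S$. These again sum to $\mathcal A$. So for each $T_t\in\{P_t,\cP_t,\widetilde\cP_t\}$, the value and first two derivatives of $T_tG$ at $t=0$ are $G$, $\mathcal AG$ and $\mathcal A^2G$.

To bound the third derivative, rescale the step to $[0,1]$. The marks then have intensities $\lambda t$ and $2\bar qt$. Draw them instead with intensities $\lambda$ and $2\bar q$, and insert the likelihood ratio:
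\[
T_tG(z)=\E\Big[t^Ne^{(\lambda+2\bar q)(1-t)}\sum_\sigma\Pi_\sigma\,G(Z^\sigma_{\rm end})\Big].
\]
Here $\sigma$ runs over sequences of regimes, and $\Pi_\sigma$ is the product of the probabilities $p_{ik}$ along the corresponding path. For $\widetilde\cP_t$ there is an extra factor $e^{-W}$.

Fix the marks, the $\xi_l$ and $\sigma$. Between marks the path solves $\dot z=t\,b(z)$, where $|b|\le\sqrt{2H^*}$, $|\nabla b|\le1$, and higher derivatives of $b$ are bounded by $M$. Refreshments are affine contractions. So the first three $t$-derivatives of each point, and of $W$, are $\lesssim\Xi^c$. By \eqref{rates}, those of $\Pi_\sigma$ are $\lesssim\Xi^c\Pi_\sigma$. Gaussian and Poisson tails justify differentiation under the expectation for small $t$. We obtain
\begin{equation}\label{third}
|\partial_t^3T_tG(z)|\lesssim\E_z^t\Big[\Xi^ce^{W^*}\sum_{j=0}^3|\nabla^jG|(Z_{\rm end})\Big],\qquad 0<t\le h,
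\end{equation}
where $\E^t_z$ refers to a path of duration $t$ with $N\sim\mathrm{Poisson}(\lambda+2\bar q)$.

Taylor's formula with $G=1$, and the moment bounds in the proof of Lemma~\ref{paths}, give $\|a_h-1\|_{2\varkappa}\lesssim h^3$. Now fix $z$ and put $G_z=G-G(z)$. At the point $z$,
\begin{align*}
\cP_hG-P_hG&=(\cP_h-P_h)G_z,\\
\widetilde\cP_hG-(\widetilde\cP_h1)P_hG&=(\widetilde\cP_h-P_h)G_z+(1-\widetilde\cP_h1)P_hG_z .
\end{align*}
Apply Taylor's formula and \eqref{third} to $G_z$, integrate over $z\sim\mu$, and use \eqref{point} and \eqref{incr}. For the last term use \eqref{incr} with the weight $h^{-3}|1-\widetilde\cP_h1|(Z_0)$. Conjugating by $J$ completes the proof.
\end{proof}

\subsection{Smoothing by two refreshments}

We call a Markov kernel $K$ \emph{overlapping} if there are $r,\beta\in(0,1]$, with $1/r,1/\beta\lesssim1$, such that $K(z,\cdot)\wedge K(z',\cdot)$ has mass at least $2\beta$ whenever $z,z'$ are in the same regime and $|z-z'|\le2r$. This property persists when $K$ is followed by any Markov kernel. The change of variables in the next proof is the one used for minorization in \cite{BS,Sh}.

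\begin{lemma}\label{smooth}
For every $\lambda>0$, the kernels $P_1$, $P_2$, $P_1^*P_1$ and $K_h$ are overlapping. The semigroup $P_t$ preserves test functions, and for $j=1,2,3$,
\begin{equation}\label{short}
\sup_{t\le2}\|\nabla^jP_tG\|_{[4-j]}\lesssim\sum_{l=0}^j\|\nabla^lG\|_{[4]} .
\end{equation}
If $\lambda\ge5$, then also
\begin{equation}\label{rec}
\|\nabla^jP_2G\|_{[4-j]}\le\tfrac34\|\nabla^jG\|_{[4-j]}
+C\Theta^c\Big(\sum_{1\le l<j}\|\nabla^lG\|_{[4-l]}+\|\Gamma_{P_2}G\|_1+\delta\|G\|_\infty\Big).
\end{equation}
\end{lemma}

\begin{proof}
Given the marks in $[0,t]$, the conditional expectation of $G(Z_t)$ is $u(z)=\E\sum_\sigma\Pi_\sigma G(Z_t^\sigma)$. For fixed $\sigma$ and fixed refreshment variables, the Hessian bound gives $|\nabla_zZ^\sigma_t|\le e^t$. For $t\le2$, derivatives of orders $2,3,4$ are $\lesssim1$. Differentiating and using \eqref{rates}, we get
\begin{equation}\label{direct}
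|\nabla^ju(z)|\le e^6\,\E_z|\nabla^jG|(Z_t)+C\Theta^c\,\E_z\Big[\Xi^c\sum_{0\le l<j}|\nabla^lG|(Z_t)\Big].
\end{equation}
If $z\sim\mu$, then $Z_t\sim\mu$ conditionally on the marks. So \eqref{holder} and Lemma~\ref{paths} give \eqref{short}. Polynomial growth of the derivatives also follows from \eqref{direct}.

Suppose now that two consecutive refreshments, with variables $\zeta=(\xi,\xi')$, are separated by a time $s\in[\eta,1]$. Here $\eta>0$ depends only on $\lambda$ and is chosen below. Let $Y\in\R^{2d}$ be the position and velocity just after the second refreshment. Let $D(s)$ be the derivative of that position with respect to the velocity just after the first. Then
\[
D(s)=sI-\int_0^s(s-s')\,\nabla^2U\,D(s')\der s',
\]
where the Hessian is evaluated along the path. Hence $|D(s)-sI|\le\sinh s-s\le s/2$, and the position is a global diffeomorphism of $\xi$. The velocity is then an invertible affine function of $\xi'$. So $\zeta\mapsto Y$ has an inverse $\zeta(z,Y)$, whose derivatives of orders $1$ to $4$ are $\lesssim1$.

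Change variables from $\zeta$ to $Y$. The factor $G(Z_t^\sigma)$ no longer depends on $z$. Derivatives in $z$ fall only on $e^{-|\zeta|^2/2}\,|\det\nabla_Y\zeta|\,\Pi_\sigma$. The first three derivatives of the logarithm of the determinant are traces of $2d\times2d$ matrices of norm $\lesssim1$. Therefore
\begin{equation}\label{ibp}
|\nabla^ju(z)|\lesssim\E_z\big[\Xi^c\,|G(Z_t)|\big],\qquad j=1,2,3 .
\end{equation}

Let $\rho(\eta)$ be the probability that $[0,2]$ contains no such pair of refreshments. As $\eta\downarrow0$, the limiting event forces each of $[0,1]$ and $[1,2]$ to contain at most one refreshment. For $\lambda\ge5$ this gives
\[
e^6\rho(0+)\le e^6\big((1+\lambda)e^{-\lambda}\big)^2\le36e^{-4}<3/4 .
\]
Fix $\eta$ with $e^6\rho(\eta)\le3/4$. Use \eqref{ibp} when a pair exists and \eqref{direct} otherwise, in both cases after subtracting the constant $G(z)$ from $G$. Take the $[4-j]$ norm in $z$, and average over the marks by Minkowski's inequality. Then \eqref{holder} gives \eqref{rec}.

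For the overlap, consider the event that the only marks are a refreshment in $[0,1/4]$ and a refreshment in $[1/2,3/4]$. It has probability at least $1/C$, both for $P_1$ and for $K_h$. For the scheme, $\mathrm ds'$ is replaced by impulses whose mass in $[0,s']$ is at most $s'+h$. The integral operator then has norm at most $s^2/2+hs\le1/3$, so again $|D(s)-sI|\le s/2$.

On this event the factor $\Pi_\sigma$ is absent, and \eqref{ibp} holds with $1+|\zeta|$ in place of $\Xi$. The conditional law is thus Lipschitz in $z$ in total variation, with constant $\lesssim1$. So $P_1$ and $K_h$ are overlapping. By \eqref{skew} so is $P_1^*$, and hence so are $P_2$ and $P_1^*P_1$.
\end{proof}

\subsection{An $L^1$ estimate for discrete Poisson equations}

In this subsection $K$ is any overlapping kernel, which need not preserve $\mu$. Let $Z\sim\mu$ and $Z'\sim K(Z,\cdot)$. The next lemma is a functional form of the conductance argument of Lov\'asz and Simonovits \cite{LS}.

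\begin{lemma}\label{approx}
For each bounded $F\ge0$ there is a bounded Lipschitz function $F^\sharp\ge0$ with
\[
\|F-F^\sharp\|_2^2+\|\nabla F^\sharp\|_2^2\lesssim\E\,(F(Z')-F(Z))^2 .
\]
The construction has the property that $F_1F_2=0$ implies $F_1^\sharp F_2^\sharp=0$.
\end{lemma}

\begin{proof}
For a Borel set $A$, let $A^\circ=\{z\in A:K(z,A^c)<\beta\}$. Put $\chi_A=(1-\operatorname{dist}(\cdot,A^\circ)/r)_+$, where different regimes are at infinite distance.

If $A_1,A_2$ are disjoint and $z_l\in A_l^\circ$, then $K(z_1,A_1^c)+K(z_2,A_1)<2\beta$. So $z_1$ and $z_2$ are more than $2r$ apart, and $\chi_{A_1}\chi_{A_2}=0$. In particular, $\chi_A=1_A$ on $A^\circ\cup(A^c)^\circ$, and $\nabla\chi_A=0$ almost everywhere on this set. Off this set, $\Gamma_K1_A\ge\beta$. Thus
\[
|\chi_A-1_A|+r|\nabla\chi_A|\le2\beta^{-1}\Gamma_K1_A\quad\text{a.e.}
\]
The function $\chi_A$ increases with $A$, so we may define $F^\sharp=\int_0^\infty\chi_{\{F>t\}}\der t$. Since $\Gamma_KF=\int_0^\infty\Gamma_K1_{\{F>t\}}\der t$, we get $|F^\sharp-F|+r|\nabla F^\sharp|\le2\beta^{-1}\Gamma_KF$ almost everywhere. The Cauchy--Schwarz inequality finishes the proof.
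\end{proof}

\begin{lemma}\label{poisson}
Let $\Psi$ be bounded, and let $\ell>0$ satisfy
\[
\ell\ge\delta\|\Psi\|_\infty,\qquad \ell\ge\sup_{t\in\R}\big\|(K-I)|\Psi-t|\big\|_1 .
\]
Then $\|\Gamma_K\Psi\|_1\lesssim\ell$.
\end{lemma}

\begin{proof}
If $\theta'$ has compact support and bounded variation, then $\theta$ differs by a constant from $\frac12\int|\cdot-t|\der\theta'(t)$. Consequently
\begin{equation}\label{bv}
\|(K-I)\theta(\Psi)\|_1\le\tfrac12\operatorname{Var}(\theta')\,\ell .
\end{equation}

\emph{Step 1: energy in one interval.} Let $O$ be an open subinterval of $[-\|\Psi\|_\infty,\|\Psi\|_\infty]$. Put
\[
w_O(a)=\operatorname{dist}(a,\R\setminus O),\qquad Y=\ell+w_O(\Psi),\qquad F_O=\sqrt Y-\sqrt\ell .
\]
Let $\sigma(y)=y\log(y/\ell)-y$. On the range of $\ell+w_O$ we have $0\le\sigma'\le\log(1+1/\delta)\le2\varkappa$. The derivatives of $w_O$ and of $\sigma(\ell+w_O)$ have variation $4$ and at most $8\varkappa$, respectively. Since $(\sqrt{y'}-\sqrt y)^2\le\sigma(y')-\sigma(y)-\sigma'(y)(y'-y)$, \eqref{bv} gives
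\begin{equation}\label{energy}
\E\,(F_O(Z')-F_O(Z))^2\le\mu\big((K-I)\sigma(Y)\big)-\mu\big(\sigma'(Y)(K-I)Y\big)\le8\varkappa\ell .
\end{equation}

\emph{Step 2: few intervals carry mass.} Take $m+1$ disjoint such intervals. The corresponding functions $F_O^\sharp$ are mutually orthogonal, and so are their gradients. Some combination $G$ of them, with coefficients not all zero, has a velocity average orthogonal to $e_1,\dots,e_m$. Assumption~\ref{A2} and the Gaussian Poincar\'e inequality in $v$ give $\alpha\|G\|_2^2\le\|\nabla G\|_2^2$. Hence one of the intervals satisfies $\alpha\|F_O^\sharp\|_2^2\le\|\nabla F_O^\sharp\|_2^2$. For that interval, Lemma~\ref{approx} and \eqref{energy} give
\[
\mu(w_O(\Psi))\le2\|F_O\|_2^2+\ell<b,
\]
where $b\lesssim\ell$ does not depend on the intervals.

Start at $t_0=-\|\Psi\|_\infty$. Let $t_{j+1}$ be the first point with $\mu(w_{(t_j,t_{j+1})}(\Psi))=b$, stopping at $\|\Psi\|_\infty$ if there is none. By the preceding paragraph, this produces at most $m+1$ intervals. Let $w$ be the sum of their functions $w_O$. On the range of $\Psi$, $w$ is the distance to the set $\{t_j\}$. By construction and by \eqref{bv},
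\begin{equation}\label{levels}
\E\,w(\Psi(Z))+\E\,w(\Psi(Z'))\le2(m+1)(b+\ell)\lesssim\ell .
\end{equation}

\emph{Step 3: jumps between levels.} Put $D_t(a,a')=|a'-t|-|a-t|-\operatorname{sgn}(a-t)(a'-a)$. This is nonnegative, and it is at least $|a'-t|$ when $t$ lies between $a$ and $a'$. Taking $t$ very negative in the hypothesis gives $\|(K-I)\Psi\|_1\le\ell$. Hence $\E D_t(\Psi(Z),\Psi(Z'))\le2\ell$ for every $t$.

For $a,a'$ in the range of $\Psi$, we claim that
\begin{equation}\label{pointwise}
|a'-a|\le w(a)+3w(a')+2\sum_tD_t(a,a'),
\end{equation}
where $t$ runs over the midpoints of the intervals. Let $t_j$ and $t_k$ be the levels nearest to $a$ and $a'$. The case $j=k$ is clear. If $j<k$, then $t=(t_j+t_{j+1})/2$ lies between $a$ and $a'$, and
\[
t_k-t_j\le2(t_k-t)\le2|a'-t|+2w(a').
\]
This gives \eqref{pointwise}, and the case $j>k$ is symmetric. Taking expectations in \eqref{pointwise} and using \eqref{levels} proves the lemma.
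\end{proof}

For $K=P_2$, Kato's inequality reads $(P_2-I)|\Psi-t|\ge-|(P_2-I)\Psi|$. The left side has mean zero under $\mu$, so its $L^1$ norm is at most $2\|(P_2-I)\Psi\|_1$. Therefore
\begin{equation}\label{elliptic}
\|\Gamma_{P_2}\Psi\|_1\lesssim\|(I-P_2)\Psi\|_1+\delta\|\Psi\|_\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{deriv}}

The $L^2$ bound in the next proof is known as discrete analyticity, or the Ritt property. Its extension to $L^p$ by interpolation is due to Blunck \cite{Bl}. We give a direct quantitative argument for $L^1$.

\begin{lemma}\label{ritt}
For bounded $f$ and $k\ge0$,
\[
\|(I-P_2)P_2^kf\|_1\lesssim\frac{\|f\|_1+\delta\|f\|_\infty}{1+k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a sector condition.} Put $\mathcal D_t(f)=\|f\|_2^2-\|P_tf\|_2^2$, so that $\mathcal D_2(f)=\mathcal D_1(f)+\mathcal D_1(P_1f)$. The form $\mathcal D_1$ is the Dirichlet form of the overlapping kernel $P_1^*P_1$. Apply Lemma~\ref{approx} to this kernel, after adding a constant to $f$. The Gaussian Poincar\'e inequality gives $\|f^\sharp-Jf^\sharp\|_2\le2\|\nabla_vf^\sharp\|_2$, and so
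\begin{equation}\label{flip}
\|f-Jf\|_2^2\lesssim\mathcal D_1(f).
\end{equation}
By \eqref{skew},
\[
P_2f-f=P_1(I-J)P_1f+J(P_1^*P_1-I)f+(J-I)f .
\]
Since $\|(I-P_1^*P_1)f\|_2^2\le\mathcal D_1(f)$, we get $\|P_2f-f\|_2^2\lesssim\mathcal D_2(f)$. For the stationary process, this gives
\begin{equation}\label{diss}
\E(f(Z_2)-f(Z_0))^2=\mathcal D_2(f)+\|P_2f-f\|_2^2\lesssim\mathcal D_2(f).
\end{equation}

The operators $I-P_2J$ and $I-J$ are self-adjoint and nonnegative. Their quadratic forms are $\frac12\E(f(\bar Z_2)-f(Z_0))^2$ and $\frac12\|f-Jf\|_2^2$. By \eqref{flip} and \eqref{diss}, both forms are $\lesssim\mathcal D_2(f)$, whether evaluated at $f$ or at $Jf$. Now write $I-P_2=(I-P_2J)J+(I-J)$ and apply the Cauchy--Schwarz inequality to each form. For some $R$ with $1\le R\lesssim1$,
\begin{equation}\label{sector}
|\langle g,(I-P_2)f\rangle|\le R\sqrt{\mathcal D_2(g)\,\mathcal D_2(f)} .
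\end{equation}

\emph{Step 2: decay in $L^2$.} Let $\|f\|_2=1$ and $g_k=(I-P_2)P_2^kf$. The norms $\|g_k\|_2$ are nonincreasing. Apply \eqref{sector} to the pairs $(g_l,P_2^lf)$ and sum over $k\le l<2k$. The sums of $\mathcal D_2$ telescope, so $k\|g_{2k}\|_2^2\le R\|g_k\|_2$. Thus $y_k=k\|g_k\|_2$ satisfies $y_{2k}^2\le4Ry_k$ and $y_1\le2$. It follows that $y_k\le4R$ when $k$ is a power of two, and hence
\begin{equation}\label{L2}
\|(I-P_2)P_2^k\|_{L^2\to L^2}\le8R/k,\qquad k\ge1 .
\end{equation}

\emph{Step 3: decay in $L^1$.} Let $f$ be bounded, and put $b=\|f\|_1+\delta\|f\|_\infty$, $j=\lceil\varkappa\rceil$ and $w=\lfloor k/(16e^2R)\rfloor$. If $w<4j^2$, then $k\lesssim1$ and there is nothing to prove.

Otherwise, fix $|\psi|\le1$ and consider $x_s=\langle\psi,P_2^{k+s}f\rangle$. We have $|x_s|\le\|f\|_1$. Applying \eqref{L2} $j$ times shows that the $j$-th differences of this sequence are at most $(16Rj/k)^j\|f\|_\infty$. Let $p$ be the polynomial of degree less than $j$ that interpolates $x_0,\dots,x_{j-1}$. Newton's remainder formula gives, for integers $0\le s\le w$,
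\[
|x_s-p(s)|\le\binom wj\Big(\frac{16Rj}k\Big)^j\|f\|_\infty\le e^{-j}\|f\|_\infty .
\]
So $|p|\le b$ at these integers. On $[0,w]$, Markov's inequality for polynomials gives $\max|p'|\le2j^2w^{-1}\max|p|$. Also $\max|p|\le b+\frac12\max|p'|$. Hence $\max|p|\le2b$, and $|x_1-x_0|\le4j^2b/w\lesssim b/k$. Take the supremum over $\psi$.
\end{proof}

Let $f$ be $\Lambda$-regular, put $f_t=P_tf$, and let $t\le e^\Lambda$. Then $\delta\|f\|_\infty\le2[f]/(1+t)$. Write $t=2k+s$ with $0\le s<2$. Lemma~\ref{ritt} applied to $f_s$, together with \eqref{elliptic}, gives
\[
\|\Gamma_{P_2}f_t\|_1\lesssim[f]/(1+t).
\]
By \eqref{short} and \eqref{holder}, $\|\nabla^jf_s\|_{[4-j]}\lesssim[f]$. Iterating \eqref{rec}, successively for $j=1,2,3$, gives $\|\nabla^jf_t\|_{[4-j]}\lesssim[f]/(1+t)$. Finally, use \eqref{switch} with $F=G=f_t$. We obtain
\begin{equation}\label{decay}
\cN(P_tf)\lesssim\frac{[f]}{1+t},\qquad 0\le t\le e^\Lambda,
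\end{equation}
which contains Theorem~\ref{deriv}.\qed

\subsection{Proof of Theorem~\ref{equil}}

Let $A_h=(\cP_h-I)/h$ and $\Gamma=\Gamma_{K_h}$. We first show that every bounded measurable $F$ satisfies
\begin{equation}\label{defect}
|\mu(A_hF)|\lesssim h^2\big(\|\Gamma F\|_1+\delta\|F\|_\infty\big).
\end{equation}
The overlap gives $|F(z+y)-F(z)|\le(\Gamma F(z+y)+\Gamma F(z))/(2\beta)$ for $|y|\le r$. Let $G$ be the convolution of $F$ with a product of one-dimensional mollifiers, supported in $|y|\le\min(r,1/(2\varkappa))$. The derivatives of this mollifier up to order three have Lebesgue $L^1$ norms $\lesssim1$.

By \eqref{speed}, translation by such a $y$ changes $\mu$ by a factor at most $e^{|y|(H+1)}$. By Assumption~\ref{A3}, the $L^\varkappa$ norm of this factor is at most $2$. Therefore
\[
\|F-G\|_{[1]}+\sum_{j=1}^3\|\nabla^jG\|_{[1]}\lesssim\|\Gamma F\|_{[2]}\lesssim\|\Gamma F\|_1+\delta\|F\|_\infty .
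\]
By \eqref{switch}, $\cN(G)$ obeys the same bound. Since
\[
h\,\mu(A_hF)=\mu\big((a_h-1)(F-G)\big)+\mu(\cP_hG-P_hG),
\]
Lemma~\ref{local} proves \eqref{defect}.

Lemma~\ref{local} and \eqref{holder} also give $\mu(\cP_hg)\le(1+h)\mu(g)+h^2\delta\|g\|_\infty$ for $g\ge0$. Writing $K_h-I=h\sum_{k<\lceil2/h\rceil}\cP_h^kA_h$, we deduce
\begin{equation}\label{onetoK}
\|(K_h-I)F\|_1\le C\big(\|A_hF\|_1+\delta\|F\|_\infty\big).
\end{equation}

Now let $\Psi=h\sum_{k<n}\cP_h^k\varphi$. Then $0\le\Psi\le e^\Lambda$, and $\Psi$ solves the discrete Poisson equation
\[
A_h\Psi=\psi,\qquad\psi:=\cP_h^n\varphi-\varphi .
\]
Put $F_t=|\Psi-t|-|t|$. Then $F_0=\Psi$, $|F_t|\le e^\Lambda$ and $\Gamma F_t\le\Gamma\Psi$. Define the finite number
\[
\ell=e^{-\Lambda}+\sup_t\|A_hF_t\|_1 .
\]
By \eqref{onetoK} and Lemma~\ref{poisson}, $\|\Gamma\Psi\|_1\lesssim\ell$. So \eqref{defect} gives $|\mu(A_hF_t)|\le\varepsilon_0\ell$ for all $t$, where $\varepsilon_0\lesssim h^2$. We may assume $\varepsilon_0\le1/8$.

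Kato's inequality $A_hF_t\ge-|\psi|$ now yields $\|A_hF_t\|_1\le2\|\psi\|_1+\varepsilon_0\ell$. Hence $\ell\le4\|\psi\|_1+2e^{-\Lambda}$. Since $\varphi\ge0$, we also have $\|\psi\|_1\le2\mu(\varphi)+|\mu(\psi)|$. Therefore
\[
|\mu(\psi)|\le\varepsilon_0\ell\le\varepsilon_0\big(8\mu(\varphi)+4|\mu(\psi)|+2e^{-\Lambda}\big).
\]
It follows that $|\mu(\psi)|\le16\varepsilon_0(\mu(\varphi)+e^{-\Lambda})$, as required.\qed

\subsection{Proof of Theorem~\ref{main}}

Let $g_k=(\cP_h^*)^k1$ be the density of $\mu\cP_h^k$. We claim that, for $kh\le e^\Lambda$,
\begin{equation}\label{split}
g_k-1=h^2u_k+b_k,\qquad\|u_k\|_{2\varkappa}\lesssim1,\qquad\|b_k\|_1\lesssim h^4e^{-5\Lambda}.
\end{equation}
Theorem~\ref{equil} may be applied with any $s\ge\Lambda$ in place of $\Lambda$, provided that $\varepsilon(s)=C(Mms/\alpha)^ch^2\le1$. Define $s_*$ by $\varepsilon(s_*)=1$. We may assume $s_*\ge10\Lambda$. For $\Lambda\le s\le s_*$, take for $\varphi$ the indicators of $\{\pm(g_k-1)>2\varepsilon(s)\}$. This gives
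\[
\mu\big(|g_k-1|>2\varepsilon(s)\big)\le2e^{-s},\qquad
\mu\big(|g_k-1|\,1_{\{|g_k-1|>2\varepsilon(s)\}}\big)\le4e^{-s}.
\]
Put $b_k=(g_k-1)1_{\{|g_k-1|>2\}}$. Then $\|b_k\|_1\le4e^{-s_*}$, and $e^{-s_*/2}\le Cs_*^{-2c}\lesssim h^4$. The remaining part satisfies $\mu(|u_k|>2C(Mms/\alpha)^c)\le2e^{-s}$ for all $s\ge\Lambda$. Integrating this tail proves \eqref{split}.

Let $f_k=P_{kh}^*f$ be the density of $\nu P_{kh}$. We compare the numerical density $(\cP_h^*)^nf$ with $g_nf_n$. The operator $\cP_h^*$ is a contraction of $L^1(\mu)$, and $g_0f_0=f$. Hence
\begin{equation}\label{tele}
\|\nu\cP_h^n-\nu P_{nh}\|_{\TV}\le\|(g_n-1)f_n\|_1+\sum_{k<n}\|r_k\|_1,\qquad r_k:=\cP_h^*(g_kf_k)-g_{k+1}f_{k+1}.
\end{equation}
The first term is $\lesssim h^2[f]$, by \eqref{split} and \eqref{holder}. Since $g_{k+1}=a_h+\cP_h^*(g_k-1)$,
\[
r_k=\big[\cP_h^*f_k-a_hP_h^*f_k\big]+\big[\cP_h^*((g_k-1)f_k)-f_{k+1}\cP_h^*(g_k-1)\big].
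\]
By Lemma~\ref{local}, the first bracket has $L^1$ norm $\lesssim h^3\cN(f_k)$. Let $Z\sim\mu$ and $Z'\sim\cP_h(Z,\cdot)$. By duality, the $L^1$ norm of the second bracket is at most
\begin{align*}
\E\big[|g_k-1|(Z)\,|f_k(Z)-f_{k+1}(Z')|\big]
&\le h^2\,\mu\big(|u_k|\,|f_k-P_h^*f_k|\big)\\
&\quad+h^2\,\E\big[|u_k(Z)|\,|f_{k+1}(Z)-f_{k+1}(Z')|\big]+\|b_k\|_1\|f\|_\infty .
\end{align*}
We apply \eqref{incr} to the first two terms. For the first we use \eqref{skew} and the weight $|Ju_k|(Z_0)$. For the second we use the weight $|u_k|(Z_0)$. The number of marks is now Poisson with mean $(\lambda+2\bar q)h$, so $\E[3^N(h+N)]\le Ch$. Consequently
\[
\|r_k\|_1\lesssim h^3\big(\cN(f_k)+\cN(f_{k+1})\big)+h^4e^{-4\Lambda}[f].
\]
By \eqref{skew} and \eqref{decay}, $\cN(f_k)\lesssim[f]/(1+kh)$. Also $h\sum_{k\le n}(1+kh)^{-1}\le2+\Lambda$. Substituting in \eqref{tele} proves the theorem.\qed

\section{Illustration}

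\paragraph{Strongly convex components.}
Let Assumption~\ref{A1} hold, and suppose that $\nabla^2U_i\succeq\alpha I$ for all $i$. Then Assumption~\ref{A2} holds with $m=|\cM|$. Since $\min U_i\ge0$,
\[
\mu(e^{H/2})=2^{d/2}\sum_i\int e^{-U_i/2}\der x\le m\,(8\pi/\alpha)^{d/2}.
\]
For a horizon $T\ge1$ and a given smooth initial density $f$, we may therefore take
\[
\Lambda=\log m+\frac d2\log\frac{8\pi}\alpha+\log T+\log\max_{0\le j\le3}\|\nabla^jf\|_\infty .
\]
The locations and weights of the components do not appear, except through $f$. Suppose that $\lambda\ge5$ and that the exact dynamics is within $\epsilon\le1$ of $\mu$ at time $T$. Then Theorem~\ref{main} shows that the scheme is within $2\epsilon$ after $C\,T\,\Theta^c\sqrt{[f]/\epsilon}$ steps of suitable size. This count is linear in $T$ up to logarithms.

\paragraph{Low temperature.}
Fix $d$ and potentials $V_i\in C^5$ with $|\nabla^2V_i|\le1$, bounded derivatives of orders $3$ to $5$, and $x\cdot\nabla V_i\ge\kappa|x|^2-\kappa'$ for some $\kappa,\kappa'>0$. At temperature $\vartheta\le1$, measure position and velocity in units of $\sqrt\vartheta$. This leaves $t$ and $h$ unchanged and gives $U_i(x)=V_i(\sqrt\vartheta x)/\vartheta+\mathrm{const}$. Take $q_{ik}=\bar q\,e^{-U_k}/\sum_le^{-U_l}$, or a single regime. Then $M=\mathcal O(1)$, and Assumption~\ref{A3} holds with $\Lambda=\mathcal O(1/\vartheta)$.

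To verify Assumption~\ref{A2}, integrate by parts to get $\pi(g^2|\nabla U|^2)\le4\pi(|\nabla g|^2)+2d\,\pi(g^2)$. It follows that
\[
\pi(g^2)\le2\pi\big(g^2\,1_{\{|\nabla U|^2\le4d\}}\big)+2\pi(|\nabla g|^2).
\]
Let the $e_j$ be the indicators of the unit lattice cubes that meet $\{|\nabla U_i|^2\le4d\}$, in each regime. On such a cube $U_i$ oscillates by at most $3d$. The Poincar\'e inequality for a cube then gives Assumption~\ref{A2}, with $\alpha$ depending only on $d$. The number of cubes is $\mathcal O(\vartheta^{-d/2})$, and it is $\mathcal O(1)$ if the $V_i$ are Morse functions.

Thus, for $\lambda\ge5$, any $A>0$ and any $(A/\vartheta)$-regular initial density,
\[
\sup_{nh\le e^{A/\vartheta}}\|\nu\cP_h^n-\nu P_{nh}\|_{\TV}\le C'\,\vartheta^{-c'}[f]\,h^2 .
\]
Here $C'$ does not depend on $h$, $\vartheta$ or $f$. The exponent $c'$ is absolute for Morse potentials, and depends only on $d$ in general. A step that is polynomially small in the temperature therefore reproduces the populations of all wells on every Arrhenius time scale.

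\section{Concluding remarks}

For smooth targets with a higher-order spectral gap, smooth initial densities and $\lambda\ge5\sqrt L$, the $[\mathrm E,\mathrm B,\mathrm S]$ schemes follow the exact law to second order, with an error that grows at most polylogarithmically in time. High barriers and slow switching lengthen the run, but they affect the required step size only through the logarithm of its length. Several questions remain open.
\begin{itemize}
\item[(i)] We have not computed the exponent $c$, and we prove no matching lower bound. The sharp powers of $d$, $m$ and $\log T$ would be useful for choosing $h$.
\item[(ii)] The condition $\lambda\ge5$ is used only in \eqref{rec}, where refreshments must outweigh the growth of three derivatives along the Hamiltonian flow. We do not know whether Theorem~\ref{main} holds for all $\lambda>0$.
\item[(iii)] Lemmas~\ref{poisson} and~\ref{ritt} use only overlap, Assumption~\ref{A2} and the symmetry \eqref{skew}. They should therefore be useful for kinetic Langevin integrators as well. The path estimates, however, use the finite jump rate and would have to be replaced.
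\end{itemize}

\end{document}
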